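# ON THE USUAL ACCURACY OF HOUSEHOLDER AND GIVENS TRANSFORMATIONS WITH ROW PIVOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Newton step for a robust or generalized linear regression problem with positive weights solves a least-squares problem in which tiny rows may carry huge right-hand sides. Gay conjectured in 1979 that Householder and Givens transformations with row pivoting "usually" compute such steps with errors that stay bounded as weights tend to zero. We show that the two procedures behave very differently.

Take any $n\times p$ matrix of rank $p$ and rotate its parameters at random. With probability at least $1-1/p$, row-pivoted Householder factorization has row-wise growth at most $K=n^{O(1)}p^{O(L)}$, where $L$ intervals $[t,pt]$ cover the singular values. Gay's bounds hold with constant $K$, with the same probability, if $K\kappa u\le1$; here $\kappa$ is the condition number and $u$ the unit roundoff. The constant is polynomial when $\kappa$ is polynomial in $p$ or, more generally, when $L$ is bounded.

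For row-pivoted Givens transformations in their natural order, the conjecture is false. We exhibit Gaussian problems with $p+1$ tiny weights, $p^3$ unit weights and $\kappa\to1$ on which, with probability tending to one, the growth exceeds $\exp(p/(20\ln p))$ and the computed step has relative error at least $p^{-5}$. This holds in rounded binary arithmetic without underflow or overflow, for any $u$ between $\exp(-p/(20\ln p))$ and $p^{-20}$.

AMS (MOS) Subject Classifications: 65F20, 65F25, 65G50, 60B20

Key Words: weighted least squares, row pivoting, growth factor, average-case roundoff analysis

## SIGNIFICANCE AND EXPLANATION

Programs that fit statistical models solve many weighted least-squares problems. An observation that the model fits very badly may receive almost no weight and still exert a normal pull on the answer, so rounding errors must not erase it. The customary precaution is to interchange rows. The known guarantees for this precaution require column interchanges too, and they deteriorate exponentially with the number of parameters.

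We ask what happens on typical data. For one standard method we prove a polynomial guarantee that covers most orientations of the parameters, under a condition on the singular values or on the redundancy of the observations. For another standard method we prove that the same precaution fails on almost every member of a family of large, perfectly conditioned random problems.

## 1. Introduction

Consider minimizing $\sum_i\rho_i(r_i(x))$, where $r$ is affine with Jacobian $\bar A\in\mathbb R^{n\times p}$ of rank $p\ge2$. If the weights $d_i=\rho_i''(r_i)$ are positive, then the Newton step is

$$s^*=(\bar A^TD\bar A)^{-1}\bar A^T\bar b,\qquad D=\operatorname{diag}(d_i),\quad \bar b_i=-\rho_i'(r_i). \tag{1.1}$$

It minimizes $\|As-b\|$ for $A=D^{1/2}\bar A$ and $b=D^{-1/2}\bar b$. Norms are Euclidean or spectral unless marked otherwise. We write $a_i^T$ for the rows of $A$, $\sigma_1\ge\dots\ge\sigma_p$ for its singular values, $\kappa=\sigma_1/\sigma_p$, and $u$ for the unit roundoff.

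As some $d_i$ tends to zero, $\|b\|$ may tend to infinity, and normwise error bounds then say nothing. But the quantity

$$\beta=\sum_i\|a_i\|\,|b_i| \tag{1.2}$$

does not depend on $D$. Suppose a QR procedure delivers a triangular factor $\hat R$ and a transformed right-hand side $\hat c$. We would like some $\tilde Q$ with orthonormal columns to satisfy

$$A+E=\tilde Q\hat R,\qquad \|e_i^TE\|\le\zeta u\|a_i\|\quad\text{for all } i, \tag{1.3a}$$

$$\hat c+f=\tilde Q^Tb,\qquad \|f\|\le\zeta u\beta/\sigma_p, \tag{1.3b}$$

with $\zeta$ polynomial in $n$ and $p$. Since (1.3a) gives $\|E^Tb\|\le\zeta u\beta$, these inequalities imply (A.9) of Gay [Gay79].

They also control the error in $s=\hat R^{-1}\hat c$. With $\tilde A=A+E$ we have

$$s-s^*=(\tilde A^T\tilde A)^{-1}E^T(b-As^*)-\tilde A^\dagger Es^*-\hat R^{-1}f .$$

If $\sqrt p\,\zeta u\kappa\le1/2$, it follows that

$$\|s-s^*\|\le6\sqrt p\,\zeta u\kappa^2\left(\|s^*\|+\beta/\|A\|^2\right). \tag{1.4}$$

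Gay stated his bounds for the modified Gram-Schmidt process. He suspected that they usually hold for Householder or Givens transformations with row pivoting, and he left this open.

The closest results are those of Powell and Reid [PowR69] and Cox and Higham [CoxH98]. They prove a row-wise bound like (1.3a) for Householder factorization with column pivoting and either row pivoting or row sorting. Their constant contains a growth factor, which they bound by $\sqrt n(1+\sqrt2)^{p-1}$. Hough and Vavasis [HouV97] obtain forward error bounds independent of the weights from a different, two-sided factorization. Anda and Park [AndP96] report good accuracy from plane rotations in experiments with extreme weights.

Typical growth has been studied for Gaussian elimination by Trefethen and Schreiber [TreS90], and Huang and Tikhomirov [HuaT24] prove that it is polynomial for partial pivoting on Gaussian matrices. We know of no such theorem for the row-wise growth of a QR factorization.

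In §2 we describe the procedures and show that a qualification like "usually" is needed, even for the Gram-Schmidt process. In §3 we prove (1.3) for Householder transformations applied to a randomly oriented matrix, when $\kappa u$ is small enough. The constant is polynomial if the singular values form boundedly many clusters or if the observations are redundant. In §4 we disprove the conjecture for Givens transformations in their natural order. Appendix A contains the roundoff analysis for §3, and Appendix B contains the probabilistic estimate on which §3 rests.

## 2. Examples

In the **Householder procedure** it is convenient to mark pivot rows as used rather than to move them. At step $k$, let $x$ be the current $k$th column with zeros put in the used rows. We choose an unused row $\pi_k$, set

$$\hat e_k=\operatorname{sign}(x_{\pi_k})e_{\pi_k},\qquad v_k=x/\|x\|+\hat e_k,\qquad H_k=I-2v_kv_k^T/\|v_k\|^2, \tag{2.1}$$

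with $\operatorname{sign}(0)=1$, and multiply by $H_k$. Note that $2\le\|v_k\|^2\le4$ and $H_kx=-\|x\|\hat e_k$. *Row pivoting* means that $\pi_k$ maximizes $|x_i|$.

In the **Givens procedure** we use the same pivot rule and exchange the pivot row with row $k$. We then rotate row $k$ with rows $i=k+1,\dots,n$ in turn, which is the order in Gay's example. The rotation has tangent $A_{ik}/A_{kk}$, cosine $1/\sqrt{1+\tan^2}$, and sine $\cos\cdot\tan$.

The *growth factor* is the largest ratio of the norm of a row at any stage to its initial norm, taken over nonzero rows. Floating-point arithmetic is binary, rounds to nearest, and has an unbounded exponent range.

**Example 2.1.** Let $h$ and $\eta$ be powers of two, with $u^{1/3}\le h\le1/2$ and $\eta$ sufficiently small. Take

$$A=\begin{pmatrix}h&1&1\\0&1&1\\0&0&h\\ \eta&0&\eta\tau\\ \eta&0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\0\\1/\eta\\-1/\eta\end{pmatrix},\qquad \tau\in\{0,\ u/(4h)\}.$$

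Here $\kappa$ is of order $1/h$, while $\|A\|$, $\beta$, $\|s^*\|$ and $\|As^*\|$ are of order one. As $\eta\to0$,

$$s^*\to(0,1,0)^T+\tau h^{-2}(0,-1,1)^T.$$

In both procedures, and in the modified Gram-Schmidt process, the first step replaces entry $(4,3)$ by $\mathrm{fl}(\eta\tau-\eta/h)=-\eta/h$. The only other use of $\tau$ is in a term of order $\eta^2$, which is rounded away. The two problems therefore receive the same computed solution, and one of them has an error of at least $u/(8h^3)$.

This error is of order $u\kappa^3$. Thus the bound (A.10) stated in [Gay79] for the Gram-Schmidt process can fail by a factor of order $\kappa$. That weighted problems may need column interchanges is an old observation; see [Van85].

**Example 2.2.** Householder growth can be large even when $\kappa=1$. Let $n=p+9$, let $H_k$ be the reflector along

$$w_k=5e_k-e_{k+1}-\dots-e_{k+8}+\epsilon_ke_n,$$

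and put $A=-H_1\cdots H_p[e_1,\dots,e_p]$. For small $\epsilon_k$, the nonzero entries of $-H_ke_k$ are close to $17/33$ in row $k$, to $-10/33$ in the next eight rows, and to $10\epsilon_k/33$ in row $n$. So the row-pivoted procedure meets this column at step $k$ and reproduces $H_k$.

Take $\mu_1>0$ small and, for $k\ge2$, define $5\mu_k=\mu_{k-1}+\dots+\mu_{k-8}$, with $\mu_j=0$ for $j\le0$. Then $\mu_k/\mu_1$ is asymptotic to a constant times $\lambda^k$, where $\lambda>1.1$. Put $y^k=H_k\cdots H_1e_n$. By the implicit function theorem we can choose small $\epsilon_k$ successively so that $y^k=y^{k-1}-\mu_kw_k$.

The first $p$ components of $y^p$ are then $-5\mu_1,0,\dots,0$, so $\|a_n\|=5\mu_1$. Since $\|y^p\|=1$ and $y^p_{p+8}=\mu_p$, we have $\sum_k\mu_k\epsilon_k=1-y_n^p\ge\mu_p^2/2$. Hence some $|\epsilon_k|/\|a_n\|$ exceeds a constant times $1.1^p$.

## 3. Householder Transformations

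We first work in exact arithmetic and allow any choice of pivot rows. Let $A=QR$, where $R$ has a positive diagonal and $Q$ has columns $q_k$. Write $R_k=R(1{:}k,1{:}k)$ and $S_k=R(k{:}p,k{:}p)$, and put

$$Q_k=[q_1,\dots,q_k],\quad P_k=[\hat e_1,\dots,\hat e_k],\quad T_k=H_k\cdots H_1,\quad N_k=I+P_k^TQ_k .$$

Induction on $k$ shows that $T_{k-1}q_k=x/\|x\|$ and $T_kQ_k=-P_k$. The active submatrix at step $k$, consisting of the unused rows and columns $k,\dots,p$, has the singular values of $S_k$.

Two numbers govern the analysis:

$$\chi=\max_k\|R_k^{-1}\|\,\|S_k\|,\qquad \Gamma=\max_k\gamma_k,\quad\text{where }\gamma_k=1+2\|N_k^{-1}\|,\ \ \gamma_0=1 .$$

Clearly $1\le\chi\le\kappa$. Example 2.1 has large $\chi$, and Example 2.2 has large $\Gamma$.

Formula (3.1) below is the basis-kernel representation of [SunB95]; see also [BalDG15]. What we need from it is (3.2), which lets us pay for a whole block of steps at once.

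**Lemma 3.1.** Each $N_k$ is nonsingular, and with $Y_k=Q_k+P_k$,

$$T_k=I-Y_kN_k^{-1}Y_k^T. \tag{3.1}$$

Write $Q_{k+m}=[Q_k,Q']$, $P_{k+m}=[P_k,P']$ and $N'=I+P'^TT_kQ'$. Then

$$\gamma_{k+m}\le\gamma_k\,(1+2\|N'^{-1}\|). \tag{3.2}$$

In particular, $\gamma_{k+1}\le3\gamma_k$.

*Proof:* Suppose $N_k$ is nonsingular. The row and column spaces of $I-T_k$ lie in the span of $v_1,\dots,v_k$. We have $(I-T_k)Q_k=Y_k$ and $Y_k^TQ_k=N_k$, so the columns of $Y_k$ are a basis of that span. Thus $I-T_k=Y_kXY_k^T$ for some $X$, and multiplication by $Q_k$ gives $XN_k=I$. This is (3.1).

The off-diagonal blocks of $N_{k+m}$ are $B_{12}=P_k^TQ'$ and $B_{21}=P'^TQ_k$. By (3.1), the Schur complement of $N_k$ in $N_{k+m}$ is $N'$. For $m=1$ it equals $1+|x_{\pi_{k+1}}|/\|x\|\ge1$, so nonsingularity follows by induction.

Because $\|P_{k+m}^TQ_{k+m}\|\le1$,

$$B_{12}B_{12}^T\preceq I-(N_k-I)(N_k-I)^T=N_k+N_k^T-N_kN_k^T .$$

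Multiply by $N_k^{-1}$ on the left and $N_k^{-T}$ on the right, and treat $B_{21}$ in the same way. For $k\ge1$ we obtain

$$1+\|N_k^{-1}B_{12}\|^2\le2\|N_k^{-1}\|,\qquad 1+\|B_{21}N_k^{-1}\|^2\le2\|N_k^{-1}\|. \tag{3.3}$$

Now

$$N_{k+m}^{-1}=\begin{pmatrix}N_k^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-N_k^{-1}B_{12}\\ I\end{pmatrix}N'^{-1}\begin{pmatrix}-B_{21}N_k^{-1}&I\end{pmatrix},$$

so $\|N_{k+m}^{-1}\|\le\|N_k^{-1}\|(1+2\|N'^{-1}\|)$. This gives (3.2), which is an equality when $k=0$. ∎

**Lemma 3.2.** With row pivoting,

$$|e_i^Tv_k|\le2\sqrt{n\Gamma}\,\|a_i\|\,\|R_k^{-1}\| \tag{3.4}$$

for all $i$ and $k$, and the growth factor is at most $1+3p\sqrt{n\Gamma}\,\chi$.

*Proof:* For a row $i$ not used before step $k$, (3.1) gives

$$x_i/\|x\|=e_i^Tq_k-e_i^TQ_{k-1}N_{k-1}^{-1}P_{k-1}^Tq_k. \tag{3.5}$$

By (3.3), this has modulus at most $\sqrt\Gamma\,\|e_i^TQ_k\|\le\sqrt\Gamma\,\|a_i\|\|R_k^{-1}\|$. Row pivoting ensures $1\le\sqrt n\,|x_{\pi_k}|/\|x\|$, so (3.4) follows from (2.1). Step $k$ changes row $i$ by at most $\sqrt2\,|e_i^Tv_k|\,\|S_k\|$, and summing over $k$ completes the proof. ∎

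We give "usually" the following meaning. Let $A=A_0\Omega$, where $A_0$ is arbitrary and $\Omega$ is uniformly distributed on the $p\times p$ orthogonal matrices. The weights, row norms, singular values and column space are all left as they were. Only the coordinate system for the parameters is random.

Two properties of $A_0$ enter the result:

- $L$ is the least number of intervals $[t,pt]$ that cover its singular values. Thus $L\le1+\ln\kappa/\ln p$.
- $\alpha\ge0$ is the largest number such that deleting any $p$ rows leaves a matrix $A'$ with $A'^TA'\succeq\alpha A_0^TA_0$.

**Theorem 3.3.** There is an absolute constant $C$ with the following property. Let $A_0\in\mathbb R^{n\times p}$ have rank $p$, let $A=A_0\Omega$ as above, let $0<\delta\le1/2$, and put

$$K=n^C\min\left\{(p/\delta)^{CL},\ \big(p/(\alpha\delta)\big)^C\right\},$$

where the second term is omitted if $\alpha=0$. Apply the Householder procedure to $A$ with row pivoting and no column pivoting.

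(a) With probability at least $1-\delta$, the growth factor in exact arithmetic is at most $K$.

(b) If $K\kappa u\le1$, then with probability at least $1-\delta$ the floating-point computation satisfies (1.3) with $\zeta=K$, simultaneously for all $b$.

*Proof:* For any pivot rule, $\|P_k^TQ_k\|^2\le1-\alpha$, and hence $\Gamma\le1+4/\alpha$. Theorem B.3 shows that $\chi\le(p/\delta)^{O(1)}$ and $\Gamma\le(p/\delta)^{O(L)}$ with probability at least $1-\delta$, for any rule that chooses $\pi_k$ from the first $k$ columns. Applying this to exact row pivoting and using Lemma 3.2 gives (a). The floating-point computation also chooses $\pi_k$ from the first $k$ columns. Applying Theorem B.3 to its pivot rows and using Theorem A.1 gives (b). ∎

With $\delta=1/p$ we always have $K\le(\kappa n)^{O(1)}$, however small the individual weights are. If $L$ is bounded, or if $1/\alpha$ is polynomial in $n$, then $K$ is polynomial in $n$ whatever $\kappa$ may be.

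For example, suppose $\bar A$ has independent standard normal entries and the weights are fixed and take $\ell$ distinct values. Then $A$ and $A\Omega$ have the same distribution. With probability $1-O(1/p)$, each $\sigma_k^2$ is within a factor $n^{O(1)}$ of the $k$th largest weight, by the minimax principle and the two Gaussian estimates in the proof of Lemma B.1. So the growth factor is $n^{O(\ell)}$ with probability $1-O(1/p)$, for arbitrarily widely separated weights.

The number $\chi$ also explains Example 2.1 for the Gram-Schmidt process. Its computed factors satisfy $A+E=\hat Q\hat R$ with $|E|\le O(pu)|\hat Q||\hat R|$, and $|\hat Q_{ik}|\le\|e_i^T(A+E)\|\,\|\hat R_k^{-1}\|$. Its row-wise bound therefore carries the factor $\chi$ of $\hat R$.

Theorem 3.3 has two limitations. The constant $C$ produced by our proof is very large. And we do not know whether $L$ can be removed when $\alpha$ is tiny. For such matrices with gradually decaying singular values, we prove Gay's bounds only up to a power of $\kappa$.

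## 4. Givens Transformations

A Householder step combines all the active rows before it changes a light row. A Givens step may change the light row using the pivot row alone. The light row then undergoes forward substitution with a triangular matrix whose rows are nearly independent. Viswanath and Trefethen [VisT98] showed that triangular matrices with independent normal entries are exponentially ill conditioned. We show that pivoting weakens this effect only by a logarithm in the exponent, and that real rounding errors do the corresponding damage.

Let $m=p^3$ and $n=m+p+1$. Let $\bar A$ have independent normal entries of mean zero, with standard deviation $\lambda_j\in[1/2,1]$ in column $j$. Fix any $\bar b\in\{-1,1\}^n$. The first $p+1$ rows are *light*, with weight $\eta^2$, where $\eta\le p^{-4p}$ is a power of two. The other $m$ rows are *heavy*, with weight one.

**Theorem 4.1.** Let $\exp(-p/(20\ln p))\le u\le p^{-20}$, and apply the row-pivoted Givens procedure of §2 to this problem in floating-point arithmetic. With probability tending to one as $p\to\infty$:

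(a) $\kappa\le(1+o(1))\max_j\lambda_j/\min_j\lambda_j$;

(b) the computed growth factor is at least $\exp(p/(20\ln p))$;

(c) the step $s$ obtained from $\hat R$ and $\hat c$ satisfies $\|s-s^*\|\ge p^{-5}\|s^*\|$, and (1.3) fails for every $\zeta\le p^{-7}/u$.

For $\lambda_j=1-jp^{-5/4}$, the same conclusions hold if column pivoting is used as well.

*Proof:* Call an event *likely* if its probability tends to one. Let $B$ be the heavy block, with columns $\lambda_jg_j$, and let row $p+1$ of $\bar A$ have entries $\lambda_jt_j$. By (B.2) below, it is likely that (a) holds and that

$$\text{the singular values of }B\text{ lie in }[\sqrt m/3,\,2\sqrt m],\qquad \max_{i,j}|\bar A_{ij}|\le p. \tag{4.1}$$

*The course of the computation.* Put $\epsilon=p^6u$. Under (4.1) and for large $p$, the following statements hold together by induction on the rotations.

- Each column of the computed heavy block is within $O(\epsilon)$ of an orthogonal transformation of the original column. The transformation is the product of the exact rotations between heavy rows determined by the computed entries. Indeed, there are $O(p^4)$ rotations, each with error $O(u\sqrt m)$, and a rotation with a light row changes a heavy entry by less than this.
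- Consequently, heavy entries are at most $3\sqrt m$ in modulus, and each pivot is a heavy entry of modulus at least $1/4$.
- Each step multiplies the largest light entry by at most $p^2$. So light entries never exceed $\eta p^{2p+1}\le p^{1-2p}$, and each rotation with a light row has computed cosine exactly one.

Hence there are orthonormal vectors $f_i^k\in\mathbb R^m$, one for each heavy row unused before step $k$, such that entry $(i,j)$ at the start of that step is $\lambda_j(f_i^k)^Tg_j+O(\epsilon)$. These vectors depend only on the first $k-1$ columns of $\bar A$. Let $h_k$ be the one that belongs to the pivot row. If a light or zero pivot ever occurs, which is impossible under (4.1), we continue all definitions in any way that preserves this dependence.

Row $p+1$ is never moved, and each pivot row reaches it before meeting another heavy row. At that moment the pivot row has entries $U_{kj}=\lambda_jh_k^Tg_j+O(\epsilon)$. Write $\eta y_j^k$ for the entries of row $p+1$ at the start of step $k$. Then

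$$\mu_k=\mathrm{fl}(y_k^k/U_{kk}),\qquad y_j^{k+1}=\mathrm{fl}\big(y_j^k-\mathrm{fl}(\mu_kU_{kj})\big)\quad(j>k). \tag{4.2}$$

*Growth.* Define

$$z_k=\Big(1,\ -\sum_{l<k}\mu_lh_l\Big)\in\mathbb R^{1+m},\qquad \xi_k=z_k^T(t_k,g_k)/\|z_k\| .$$

Since $z_k$ depends only on the first $k-1$ columns, the $\xi_k$ are independent standard normal variables. Given those columns, the numbers $x_i=(f_i^k)^Tg_k$ are also independent and standard normal.

Call $i$ *exceptional* at step $k$ if $|z_k^T(0,f_i^k)|>p^{-1/2}\|z_k\|$. There are at most $p$ such indices. It is likely that, for all $k$,

$$\sqrt{5\ln p}\le\max_i|x_i|\le3\sqrt{\ln p},\qquad \max_{i\text{ exceptional}}|x_i|\le\sqrt{4.5\ln p}.$$

Indeed, for large $p$ the three failure probabilities are at most $p\exp(-p^{0.3})$, $p^4p^{-4.5}$ and $p^2p^{-2.25}$.

So no pivot is exceptional, and $\vartheta_k=z_k^T(0,h_k)/\|z_k\|$ satisfies $\vartheta_k^2\le1/p$. With $\nu_k=\mu_k/\|z_k\|$,

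$$\|z_{k+1}\|^2/\|z_k\|^2=1-\vartheta_k^2+(\nu_k-\vartheta_k)^2\ge1-1/p. \tag{4.3}$$

Thus $\|z_l\|\le2\|z_k\|$ for $l\le k$, and $|\mu_l|\le4\|z_k\|$ for $l<k$. Summing (4.2) now gives

$$y_k^k=\big(\lambda_k\xi_k+O(p\epsilon)\big)\|z_k\|. \tag{4.4}$$

It follows that $|\nu_k-\vartheta_k|\ge(|\xi_k|-o(1))/(3.01\sqrt{\ln p})$, uniformly in $k$. Insert this in (4.3), take logarithms, and apply the law of large numbers to $\min\{\xi_k^2,16\}$, whose mean exceeds $0.999$. It is then likely that $\ln\|z_p\|\ge p/(19\ln p)$. By (4.4) it is likely that

$$|y_p^p|\ge p^{-1}\exp\big(p/(19\ln p)\big). \tag{4.5}$$

This proves (b).

*Loss of information.* For $k<p$ the variable $h_k^Tg_p$ is standard normal, so it is likely that $|U_{kp}|\ge p^{-2}$ for all $k<p$. Fix data that satisfy this, (4.1) and (4.5). Now let the single entry $\tau=\bar A_{p+1,p}$ range over $[-p,p]$.

During the first $p-1$ steps, entry $(p+1,p)$ can affect another entry only through a term added to $U_{kp}$. That term is $O(p^{2-4p})$ and is rounded away. So throughout these steps, every other stored number is independent of $\tau$, and

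$$y_p^1=\mathrm{fl}(\tau),\qquad y_p^{k+1}=\mathrm{fl}(y_p^k-\omega_k),$$

where the $\omega_k$ do not depend on $\tau$.

Let $M$ be the largest value of $|y_p^k|$ over all $k\le p$ and all $\tau$, attained at $k=k_0$. By (4.5), $uM\ge1$. Each rounding error is at most $uM$, so any two values of $y_p^{k_0}$ differ by at most $2p+2puM\le4puM$. They all have modulus at least $M/2$, where floating-point numbers are at least $uM/2$ apart. Hence $y_p^{k_0}$ takes at most $8p+1$ values. The rest of the computation is determined by this number, so $s$ takes at most $8p+1$ values too.

On the other hand, $B^TBs^*=\bar A^T\bar b+O(\eta)$, and the last component of $\bar A^T\bar b$ is $\pm\tau$ plus a constant. Since $\|B^TB\|\le4m$, the inequality $\|s-s^*\|\le p^{-2}/(5m)$ confines $\tau$ to $8p+1$ intervals of length $2p^{-2}$. Given the other data, this has probability $O(1/p)$. So it is likely that

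$$\|s-s^*\|>p^{-5}/5 .$$

It is also likely that $\|\bar A^T\bar b\|=O(p^2)$, whence $\|s^*\|=O(1/p)$, and that $\beta/\|A\|^2=O(\sqrt p)$. This gives the first part of (c). If (1.3) held with $\zeta\le p^{-7}/u$, then (1.4) would bound the error by $O(p^{-6})$, a contradiction.

*Column pivoting.* For $j\ge k$, the vector $((f_i^k)^Tg_j)_i$ is standard normal. So by (B.1) it is likely that, for all $j\ge k$, active column $j$ at step $k$ has norm $\lambda_j(\sqrt{m-k+1}+O(\sqrt{\ln p}))$. When $\lambda_j=1-jp^{-5/4}$, consecutive norms decrease by $(1+o(1))p^{1/4}$, far more than their rounding errors. Column pivoting then makes no interchange. ∎

At the highest precision allowed in the theorem, $\zeta$ must be as large as $\exp((1-o(1))p/(20\ln p))$. On the same data with $\lambda_j=1$ it is likely that $L=1$, so Theorem 3.3 gives the Householder procedure a polynomial $\zeta$.

The proof also shows that no processing of $\hat R$ and $\hat c$ alone can repair the step. The theorem is asymptotic, and it concerns the stated order of rows and rotations. We make no claim about other orders.

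## Appendix A: Bounding $E$ and $f$

Here $X\lesssim Y$ means $X\le n^{C}Y$ for an absolute constant $C$. We allow the stored data to be $A+F_0$ and $b+\phi_0$, where $\|e_i^TF_0\|\lesssim u\|a_i\|$ and $|\phi_0|\lesssim u|b|$ componentwise. This covers the formation of $A_0\Omega$, column by column.

In this appendix $v_k$, $H_k$, $T_k$ and $P_k$ are defined exactly, by (2.1), from the *computed* columns. We use the standard componentwise analysis of one reflection ([CoxH98]; [Hig02, §19.3]). It says that the computed product of $H_k$ and a vector $y$ is $H_ky+\phi$, where $\phi$ vanishes in the used rows and elsewhere

$$|\phi_i|\lesssim u\left(|y_i|+|e_i^Tv_k|\;|v_k|^T|y|\right). \tag{A.1}$$

We also use a perturbation bound from [Sun91]. If $\|E\|\le\sigma_p/2$, then the orthonormal QR factors of $A$ and $A+E$ differ by $O(\|E\|_F/\sigma_p)$.

**Theorem A.1.** Run the row-pivoted Householder procedure in floating-point arithmetic. Let $\Gamma$ belong to the exact procedure on $A$ that uses the same pivot rows. There is an absolute constant $C_0$ such that, if $n^{C_0}\kappa u\Gamma^2\le1$, then (1.3) holds for every $b$ with $\zeta\lesssim\chi\Gamma^4$.

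*Proof:* Let $F_k$ be the error committed in the matrix at step $k$, and write the final matrix as $-P_p\hat R$. Then

$$\tilde A=A+E=\tilde Q\hat R,\qquad \tilde Q=-T_p^TP_p,\qquad E=\sum_{k=0}^pT_k^TF_k,\qquad \|E\|\lesssim u\|A\| .$$

The vector $T_{k-1}\tilde q_k=-H_k\hat e_k$ is the normalized computed column at step $k$. So the $H_k$ form an exact row-pivoted run on $\tilde A$, and Lemmas 3.1 and 3.2 apply to it. We mark its quantities with a tilde.

We first compare this run with the exact run on $A$. We have $\|\tilde Q-Q\|\lesssim\kappa u$. Suppose the two runs choose the same signs before step $k$. Then $\|\tilde N_{k-1}-N_{k-1}\|\le\|\tilde Q-Q\|$, so the two values of (3.5) in row $\pi_k$ differ by $O(\Gamma^2\|\tilde Q-Q\|)<n^{-1/2}$. The value for $\tilde A$ has modulus at least $n^{-1/2}$, so the signs agree at step $k$ too.

Thus all the signs agree, and $\tilde\Gamma\le2\Gamma$. Moreover $\frac12\|Ay\|\le\|\tilde Ay\|\le\frac32\|Ay\|$ for all $y$. Since $\|S_ky_2\|=\min_{y_1}\|A(y_1,y_2)\|$, this gives $\tilde\chi\le3\chi$.

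Let $C_k$ be the computed active submatrix at step $k$. Normwise stability of the remaining steps gives $\|C_k\|\le2\|\tilde S_k\|$. By (3.4),

$$|e_i^Tv_l|\,\|C_k\|\lesssim\sqrt\Gamma\,\chi\,\|\tilde a_i\|\qquad(l\le k). \tag{A.2}$$

Put $\rho_i=\|a_i\|+\sqrt\Gamma\,\chi\|\tilde a_i\|$. By (A.1) and (A.2), computed row $i$ always has norm $\lesssim\rho_i$. Also $\|e_i^TF_k\|\lesssim u\rho_i$, and $\|F_k\|\lesssim u\|C_k\|$ for $k\ge1$. The identity

$$T_k^TF_k=F_k-\sum_{l=1}^k\frac{2v_lv_l^T}{\|v_l\|^2}H_{l+1}\cdots H_kF_k$$

and (A.2) now give $\|e_i^TE\|\lesssim u\rho_i$. Substitute $\|\tilde a_i\|\le\|a_i\|+\|e_i^TE\|$. Since $\chi\le\kappa$, the hypothesis lets us absorb the second term, and (1.3a) follows.

For the right-hand side, put $w_i=\max_k|e_i^Tv_k|$ and use the seminorm $[y]=\sum_iw_i|y_i|$. We have $w_i\le2$, and $w_i\ge1$ in the pivot rows. Together with (3.4) and $\|\tilde a_i\|\le2\|a_i\|$, this gives

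$$\|P_p^Ty\|\le[y]\le2\sqrt n\,\|y\|,\qquad [b]\lesssim\sqrt\Gamma\,\beta/\sigma_p .$$

From $\tilde Y_k=(I-T_k)\tilde Q_k=\sum_{l\le k}(I-H_l)T_{l-1}\tilde Q_k$ we get $\|\tilde Y_k^Ty\|\le\sqrt2\,k\,[y]$. So by (3.1),

$$[T_ky]\lesssim\Gamma[y],\qquad [T_k^Ty]\lesssim\Gamma[y].$$

Let $\phi_k$ be the error committed in the right-hand side at step $k$. The computed right-hand sides are

$$b^k=T_k\Big(b+\sum_{l=0}^kT_l^T\phi_l\Big),$$

and (A.1) gives $[\phi_k]\lesssim u[b^{k-1}]$ for $k\ge1$. Hence

$$\max_k[b^k]\lesssim\Gamma[b]+u\Gamma^2\max_k[b^k],$$

and the last term can again be absorbed. Finally $\hat c=-P_p^Tb^p$, so

$$\|f\|=\Big\|P_p^T\sum_lT_pT_l^T\phi_l\Big\|\lesssim u\Gamma^3[b]\lesssim u\Gamma^4\beta/\sigma_p .\qquad∎$$

## Appendix B: Bounding $\chi$ and $\Gamma$

We use two standard facts [DavS01]. If $F$ is 1-Lipschitz and $g$ is a standard normal vector, then $F(g)$ has variance at most one, and

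$$\Pr\{F(g)\ge\mathbb EF(g)+t\}\le e^{-t^2/2}. \tag{B.1}$$

If $G$ is an $m\times r$ standard normal matrix with $r\le m$, then

$$\Pr\{\text{some singular value of }G\text{ differs from }\sqrt m\text{ by more than }\sqrt r+t\}\le2e^{-t^2/2}. \tag{B.2}$$

The first lemma is essentially the observation of Demmel, Dumitriu and Holtz [DemDH07] that a random rotation reveals rank.

**Lemma B.1.** Let $A=A_0\Omega$ and $\theta=\delta^{3/2}/(8p^4)$. With probability at least $1-\delta$, for all $k$,

$$\|R_k^{-1}\|\le1/(\theta\sigma_k),\qquad \sigma_k\le\|S_k\|\le\sigma_k/\theta .$$

*Proof:* By invariance we may assume $A^TA=\Omega^T\Sigma^2\Omega$, where $\Sigma=\operatorname{diag}(\sigma_k)$. A $k\times k$ block of $\Omega$ is distributed as $G_1(G^TG)^{-1/2}$, where $G$ is $p\times k$ standard normal and $G_1$ is its top square block.

The distance from a column of $G_1$ to the span of the others is the modulus of a standard normal variable. Hence $\Pr\{\sigma_{\min}(G_1)<t\}\le k^{3/2}t$. Also $\Pr\{\|G\|_F>t'\}\le p^2/t'^2$. Take $t=\delta/(4p^{5/2})$ and $t'=2p^{3/2}\delta^{-1/2}$. With probability at least $1-\delta$, all leading and trailing square blocks of $\Omega$ then have smallest singular value at least $\theta$.

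The first $k$ columns of $\Sigma\Omega$ therefore have smallest singular value at least $\theta\sigma_k$. Likewise $S_k^{-1}S_k^{-T}$ is a trailing block of $\Omega^T\Sigma^{-2}\Omega$, so it is at least $\theta^2\sigma_k^{-2}I$. The inequality $\|S_k\|\ge\sigma_k$ is interlacing. ∎

The next lemma is the main step. If the active matrix has stable rank $w$, then about $w$ further steps can be taken at constant cost in (3.2), *whichever rows are chosen as pivots*. Such a block of steps also tends to shrink one of two norms by a constant factor, so there cannot be many blocks. Taking a union bound over possible pivot sets is an idea also used in [HuaT24].

**Lemma B.2.** Let $c=10^{-6}$. There are absolute constants $w_0$ and $c_1>0$ with the following property. Let $X\in\mathbb R^{n\times p}$ have $\|X\|=1$ and $\|X\|_F^2=w$. Put $m=\lfloor cw\rfloor$ if $w\ge w_0$, and $m=1$ otherwise. Let $G$ be $p\times m$ standard normal, let the columns of $Z$ be an orthonormal basis for the range of $XG$, and put $X'=(I-ZZ^T)X$.

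(a) If $w\ge w_0$, then with probability at least $1-3^{-m}$, every $m$ rows of $Z$ form a matrix of norm at most $1/2$.

(b) With probability at least $1/2$, either $\|X'\|^2\le1-c_1$ or $\|X'\|_F^2\le(1-c_1)w$.

*Proof:* We take $w_0$ large, so that $m$ is large and $m\ge cw/2$ when $w\ge w_0$.

(a) Let $\|\xi\|_{(m)}$ be the Euclidean norm of the $m$ components of $\xi$ that are largest in modulus. Fix a unit vector $z$ and put $\xi=XGz$. Its components are normal, with variances at most one that sum to $w$. So

$$\mathbb E\|\xi\|_{(m)}^4\le m\sum_i\mathbb E\xi_i^4\le3mw\le3cw^2,$$

and $\mathbb E\|\xi\|_{(m)}\le0.05\sqrt w$. Both $\|\xi\|$ and $\|\xi\|_{(m)}$ are 1-Lipschitz functions of $Gz$, and $\sqrt{w-1}\le\mathbb E\|\xi\|\le\sqrt w$. By (B.1), except with probability $3e^{-w/800}$,

$$0.9\sqrt w\le\|\xi\|\le1.1\sqrt w,\qquad \|\xi\|_{(m)}\le0.1\sqrt w .$$

Apply this on a $\frac14$-net of the unit sphere with at most $9^m$ points. The failure probability is at most $3\cdot9^me^{-w/800}\le3^{-m}$. Passing from the net to the sphere, we get for all unit $z$

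$$0.5\sqrt w\le\|XGz\|\le1.5\sqrt w,\qquad \|XGz\|_{(m)}\le0.25\sqrt w. \tag{B.3}$$

This proves (a).

(b) Put $M=X^TX$ and $M'=X'^TX'=M-MG(G^TMG)^{-1}G^TM$.

Suppose first that $w<w_0$, so that $G$ is a vector $g$. The trace falls by $\|Mg\|^2/g^TMg$. The numerator is at least the square of a standard normal variable, so it exceeds $0.09$ with probability at least $3/4$. The denominator is at most $4w$ with probability at least $3/4$. When both events occur, the relative decrease is at least $0.02/w_0^2$.

Now suppose $w\ge w_0$. With probability at least $3/4$, (B.3) holds, and then

$$M'\preceq M-MGG^TM/(3w).$$

Let $\mathcal V$ be spanned by the eigenvectors of $M$ with eigenvalues above $1/2$, and let $r=\dim\mathcal V$.

If $r\ge m/16$, then $4\|MG\|_F^2$ is at least a chi-squared variable with $rm$ degrees of freedom. So $\|MG\|_F^2\ge m^2/128$ with probability at least $3/4$. The trace then falls by at least $c^2w/1536$.

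If $r<m/16$, then by (B.2), with probability at least $3/4$, we have $\|G^Ty\|\ge\frac12\sqrt m\,\|y\|$ for all $y\in\mathcal V$. Write a unit vector as $y=y_1+y_2$, with $y_1\in\mathcal V$ and $y_2\perp\mathcal V$. Then

$$y^TM'y\le1-\tfrac12\|y_2\|^2-\frac{\|G^TMy\|^2}{3w},\qquad \|G^TMy\|\ge\tfrac14\sqrt m\,\|y_1\|-1.5\sqrt w\,\|y_2\| .$$

If $\|y_2\|\le\sqrt c/30$, the last expression is at least $\sqrt{cw}/10$. So in every case $y^TM'y\le1-c/1800$. ∎

**Theorem B.3.** Let $A=A_0\Omega$ and $0<\delta\le1/2$. Suppose each pivot row $\pi_k$ is a function of the first $k$ columns of $\Omega$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,

$$\chi\le(p/\delta)^C,\qquad \Gamma\le(p/\delta)^{CL}.$$

*Proof:* It suffices to obtain failure probability $3\delta$. Lemma B.1 gives $\chi\le\theta^{-2}$.

Generate $\Omega$ by orthonormalizing independent standard normal vectors $g_1,\dots,g_p$, and put

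$$X_k=T_k(I-Q_kQ_k^T)A_0 .$$

This matrix depends only on $g_1,\dots,g_k$, and its nonzero singular values are those of $S_{k+1}$. In the notation of Lemma 3.1, the columns of $Z=T_kQ'$ are an orthonormal basis for the range of $X_k[g_{k+1},\dots,g_{k+m}]$. Moreover $(I-ZZ^T)X_k$ has the singular values of $X_{k+m}$.

Divide the steps into consecutive blocks. A block that starts after step $k$ has the length $m$ that Lemma B.2 assigns to $X_k/\|X_k\|$. Note that $m\le w\le\operatorname{rank}X_k=p-k$. The length depends only on the past, so Lemma B.2 applies conditionally to each block.

Give block $j$ the *cost* $\psi_j=3^m$ if $w\ge w_0$ and the event in Lemma B.2(a) fails. Otherwise let $\psi_j=5$. When that event holds, $\|N'^{-1}\|\le2$ for every initial part of the block. So Lemma 3.1 gives

$$\Gamma\le\prod_j\psi_j,\qquad \mathbb E(\psi_j\mid\text{past})\le6 .$$

Call a block *successful* if the event in Lemma B.2(b) holds. After step $p$, append fictitious successful blocks of cost one.

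The quantities $\ln\|X_k\|^2$ and $\ln\|X_k\|_F^2$ never increase, and each successful real block lowers one of them by at least $c_1$. On the event of Lemma B.1,

$$\sigma_{k+1}^2\le\|X_k\|^2\le\|X_k\|_F^2\le p\,\sigma_{k+1}^2/\theta^2\qquad(k<p).$$

So at the start of any real block, both logarithms lie in a fixed union of $L$ intervals of length $\ln(p^3/\theta^2)$. The number of successful real blocks is therefore at most

$$J_0=\left\lceil2L\left(1+c_1^{-1}\ln(p^3/\theta^2)\right)\right\rceil .$$

Put $J=4J_0+\lceil8\ln(1/\delta)\rceil$. The number of successes among the first $J$ blocks stochastically dominates a binomial variable with parameters $J$ and $1/2$. By Hoeffding's inequality it exceeds $J_0$, except with probability at most $e^{-J/8}\le\delta$. In that case there are fewer than $J$ real blocks.

Finally, Markov's inequality gives $\prod_{j\le J}\psi_j\le6^J/\delta$, except with probability at most $\delta$. Since $J=O(L\ln(p/\delta))$, the theorem follows. ∎
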